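# Hodge–Riemann Relations for Hyperbolic Power Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-discrete optimal transport on a closed hyperbolic manifold is solved by a Fuchsian convex polyhedron, and the method depends on the sign of one Hessian. We prove sign rules of this kind in higher degrees. The covolume of a simple Fuchsian polyhedron with simplicial weighted Delaunay triangulation satisfies the mixed hard Lefschetz theorem and Hodge–Riemann relations, with signs opposite to those of Euclidean polytopes. Degree one is Fillastre's reversed Alexandrov–Fenchel inequality. Degree two persists, for suitably positive heights, on cone-manifolds with cone angles at most $2\pi$. We deduce that every closed triangulated hyperbolic cone-manifold of dimension at least three with cone angles at most $2\pi$ is infinitesimally rigid relative to its angles. In dimension three, the Hessian of its Regge action has exactly one positive eigenvalue per vertex.

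## 1. Introduction

Ng and Gu [1] compute optimal transport for the cost $\ln\cosh d$ on a closed manifold $\mathbb H^m/\Gamma$ by adjusting the heights of a $\Gamma$-convex polyhedron in Minkowski space. Their energy is convex because its Hessian is a weighted Laplacian on the Delaunay graph. The covolume of the polyhedron is convex for a similar reason [2].

Two directions left open in [1] are higher dimensions and the dependence on the computed hyperbolic metric. Both lead beyond diagonal dominance. A triangulated metric has one parameter per edge, and already in dimension three the functional that detects smooth metrics has an indefinite Hessian. We place heights and edge lengths in a single problem.

**Problem 1.** Put $N=m+1$. Let $\mathcal V$ be the covolume of a simple $\Gamma$-convex polyhedron, viewed as a polynomial of degree $N$ in the heights. Let $1\le k\le N/2$, and let $h_1,\dots,h_{N-2k}$ be heights with the same sites and combinatorics. Determine the signs of the form
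$$Q(a,b)=a\,b\,\partial_{h_1}\cdots\partial_{h_{N-2k}}\mathcal V$$
on homogeneous constant-coefficient differential operators $a,b$ of order $k$.

We write $Q$ as a sum of vertex terms and edge terms, whose unknowns lie in the polytope algebras of the cells. One orthogonal projection then gives all the terms the same sign.

All triangulations below are simplicial. Our contributions are these.

- We solve Problem 1 for every $m$ and $k$, and express the rank and signature of $Q$ through face numbers (Theorems 4.6 and 4.7). For $k\le2$ and admissible heights, the sign rule also holds on cone-manifolds with cone angles at most $2\pi$.
- For closed hyperbolic cone-manifolds of any dimension $m\ge3$ with cone angles at most $2\pi$, we prove that a first-order change of edge lengths that fixes the cone angles comes from displacing the vertices (Theorem 4.9). The singular locus is arbitrary.
- For $m=3$ and the same angle bound, we determine the positive index and the kernel of the Hessian of the Regge action for every geodesic triangulation (Theorem 4.10).

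Section 2 fixes notation and Section 3 discusses earlier work. Section 4 contains the proofs, Section 5 an example, and Section 6 some remaining questions.

## 2. Background

### 2.1. Fuchsian Polyhedra

Let $\mathbb H^m$, $m\ge2$, be the hyperboloid in $N$-dimensional Minkowski space, and let $\mathbb H^m/\Gamma$ be a closed manifold. Finitely many orbits of sites $v\in\mathbb H^m$, with invariant heights $h(v)>0$, define
$$\mathcal P_h=\{z:\ \langle z,v\rangle\le -h(v)\text{ for all }v\}.$$
Its faces are compact Euclidean polytopes. The facets $F_v$ project radially to the power cells, which are the transport cells of [1] for the potential $\ln h$.

Suppose that every site has a facet and that $\mathcal P_h$ is simple. Its normal fan is then the cone over the weighted Delaunay triangulation. By residual finiteness, this triangulation is simplicial on a finite cover. The covolume is
$$\frac1N\sum_v h(v)\operatorname{vol}(F_v),$$
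summed over the orbits of sites [2].

### 2.2. Cone-Manifolds

Throughout, $\mathcal T$ is a simplicial PL triangulation of a closed connected $m$-manifold $M$. It has edge lengths $l_{vw}$ that make each simplex a nondegenerate compact hyperbolic simplex. We write $f_j$ for the number of $j$-simplices and $|\sigma|$ for the number of vertices of $\sigma$.

*Walls* and *hinges* are the simplices of codimension one and two. The cone angle $\theta_\sigma$ is the sum of the dihedral angles at the hinge $\sigma$. We call $M$ *smooth* if $\mathcal T$ is a geodesic triangulation of a manifold $\mathbb H^m/\Gamma$.

Each simplex $\sigma$ spans a Lorentzian cone with invertible Gram matrix $G_\sigma=(-\cosh l_{vw})$, where $l_{vv}=0$. Put $[\sigma]=|\det G_\sigma|^{1/2}$. On the cones containing $\sigma$, let $\pi_\sigma$ be the orthogonal projection to the Euclidean space $\sigma^\perp$. Its images form the cone over the spherical link $\operatorname{lk}\sigma$. For a vertex $w$ of the link we write $\bar w=\pi_\sigma w$, so that $[\sigma\cup w]=[\sigma]\,|\bar w|$.

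### 2.3. Simple Polytopes

Take the normal fan of a simple Euclidean $n$-polytope, with ray generators $\bar w$. Its polytope algebra $B$ is the quotient of $\mathbb R[x_w]$ by the monomials $x_\rho=\prod_{w\in\rho}x_w$ of non-faces $\rho$ and by the forms $\sum_w\lambda(\bar w)x_w$ with $\lambda$ linear.

The algebra $B$ satisfies Poincaré duality for the functional with $\int x_\rho=1/|\det\rho|$ on maximal cones. Its Hilbert series is $\sum_\rho t^{|\rho|}(1-t)^{n-|\rho|}$, summed over all cones. The support function of a polytope $F$ with this fan defines $s\in B^1$, and $\int s^n=n!\operatorname{vol}F$.

**Theorem 2.1** (McMullen [3], Timorin [4]). *Let $2i\le n$, and let $s_0,\dots,s_{n-2i}$ be support functions of simple polytopes with this fan. The form $(-1)^i\int ab\,s_1\cdots s_{n-2i}$ is nondegenerate on $B^i$. It is positive definite on $\{a:\ a\,s_0s_1\cdots s_{n-2i}=0\}$.*

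## 3. Related Work

### 3.1. Covolumes and Hodge Theory

Fillastre [2] proved the case $k=1$ of Problem 1, and Khovanskii and Timorin [5] treated coconvex bodies. Karu [6] proved Hodge–Riemann relations for finite fans with convex support. Our fans are infinite, and the group is not amenable.

If $\Gamma$ preserves a lattice and the sites are rational, the fan gives a toroidal modification of a Tsuchihashi cusp [7]. The smooth case of Theorem 4.6 then parallels the Hodge theory of exceptional fibres [8]. We assume no rationality.

The idea of assembling Hodge–Riemann relations from those of strata is due to that theory; see Guillén and Navarro Aznar [9], and Amini and Piquerez [10] for a tropical version. Multiplying faces by means of an inner product follows Pommersheim and Thomas [11].

### 3.2. Cone-Manifolds and the Regge Action

Infinitesimal rigidity of smooth hyperbolic manifolds is the Calabi–Weil theorem. For cone 3-manifolds with angles at most $2\pi$, it was proved by Hodgson and Kerckhoff [12] when the singular locus is a link. Mazzeo and Montcouquiol [13] and Weiss [14] allowed graphs. Montcouquiol [15] treated higher dimensions when the singular locus is a submanifold. These proofs use analysis on singular spaces, and we know of no result for general singular loci when $m\ge4$. The angle bound cannot be dropped [16].

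Izmestiev and Schlenker [17] found the signature of the Regge Hessian for triangulated convex Euclidean polyhedra, by following it through subdivisions. Izmestiev [18] advocated this functional as a route to the rigidity of manifolds. Its conformal variations were studied by Glickenstein [19].

Our local inequality is of the type proved by Bobenko and Izmestiev [20], and we derive it by the Bochner argument of Shenfeld and van Handel [21]. Obtaining convexity by subdivision follows the idea of [22].

## 4. Hodge–Riemann Relations for Power Diagrams

### 4.1. The Covolume Algebra

Let $x_v$ be the function that is linear on each cone of $\mathcal T$, equals $1$ at $v$, and vanishes at the other vertices. Put
$$y_v=-x_v-\sum_{w\sim v}\cosh l_{vw}\,x_w .$$
Thus $y_v=\langle v,\cdot\rangle$ on the cones containing $v$. Define the graded algebra
$$R=\mathbb R[x_v]\big/\big(x_\rho\text{ for }\rho\notin\mathcal T,\ \ x_vy_v\text{ for all }v\big).$$
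We regard $a\in R^1$ as a function, extended linearly to the span of each simplex.

**Proposition 4.1.** *For a nonempty simplex $\sigma$ and $a\in R^1$,*
$$x_\sigma\,a=x_\sigma\sum_{w\in\operatorname{lk}\sigma}a(\bar w)\,x_w. \tag{1}$$
*The monomials $x_\sigma$, including $x_\emptyset=1$, form a basis of $R$.*

*Proof.* Choose $z\in\operatorname{span}\sigma$ with $\langle z,u\rangle=a(u)$ for $u\in\sigma$. For $w\in\operatorname{lk}\sigma$ we have $a(w)-a(\bar w)=\langle z,w\rangle$. So at the vertices of the star of $\sigma$, the function $a-\sum a(\bar w)x_w$ agrees with a combination of the $y_u$, $u\in\sigma$. The monomial $x_\sigma$ annihilates these $y_u$ and all variables outside the star. This gives (1), and it follows that the $x_\sigma$ span.

Now set the variables outside one $m$-simplex equal to zero. The result is a finite-dimensional quotient of a polynomial ring in $N$ variables by $N$ quadrics. It is therefore a complete intersection of dimension $2^N$, and its $2^N$ square-free monomials are independent. Applying this to every $m$-simplex proves independence in $R$. ∎

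Define $I:R\to\mathbb R$ by $I(x_\tau)=1/[\tau]$ on $m$-simplices, and by zero in lower degrees. Put
$$I_\sigma(f)=I(x_\sigma f),\qquad A_\sigma=R/\{f:\ I_\sigma(fg)=0\text{ for all }g\},\qquad A=A_\emptyset .$$
By construction, $A_\sigma$ satisfies Poincaré duality in degree $N-|\sigma|$.

The *covolume polynomial* is
$$\mathcal V(h)=\frac{(-1)^m}{N!}\,I(h^N),\qquad h\in R^1 .$$
For $f$ of degree $N$ we have $f(\partial)\mathcal V=(-1)^mI(f)$. Hence $A$ is the algebra of constant-coefficient differential operators modulo those that annihilate $\mathcal V$.

The *bend* of $a\in R^1$ at a wall is $a(\nu)+a(\nu')$, where $\nu,\nu'$ are the unit normals pointing into the two adjacent cones. When these cones are laid side by side, zero bend means that $a$ is linear across the wall, and positive bend means that it is strictly convex across it.

**Proposition 4.2.** *Let $\sigma$ be a nonempty simplex.*

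1. *An element of $R^1$ vanishes in $A_\sigma$ if and only if its bend is zero at every wall containing $\sigma$.*
2. *Let $\sigma$ be a hinge with link $w_1,\dots,w_r$ in cyclic order. Let $\alpha_i$ be the dihedral angle between $w_i$ and $w_{i+1}$, and put $t_i=|\bar w_i|x_{w_i}$. Then*
$$[\sigma]I_\sigma(t_it_{i+1})=\frac1{\sin\alpha_i},\qquad [\sigma]I_\sigma(t_i^2)=-\cot\alpha_{i-1}-\cot\alpha_i. \tag{2}$$
*If $\theta_\sigma\le2\pi$, the form $I_\sigma(a^2)$ has exactly one positive eigenvalue.*
3. *If $M$ is smooth and the link of $\sigma$ spans the normal fan of a polytope, then $A_\sigma$ is its polytope algebra and $[\sigma]I_\sigma=\int$.*

*Proof.* For the first claim, (1) shows that the bend of $a$ at a wall $\rho$ is $[\rho]I_\rho(a)$. It also shows that $x_\sigma R^{N-1-|\sigma|}$ is spanned by the $x_\rho$ with $\rho\supset\sigma$ a wall.

The first formula in (2) is the definition of $I$. The second follows from $x_{w_i}y_{w_i}=0$, which by (1) reads
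$$t_i(t_i+\cos\alpha_{i-1}\,t_{i-1}+\cos\alpha_i\,t_{i+1})=0\quad\text{in }A_\sigma .$$
View $a=\sum a_it_i$ as a function on the link, a circle of length $\theta_\sigma$. It solves $a''+a=0$ on each arc. Integration by parts and (2) give
$$[\sigma]I_\sigma(a^2)=\int_0^{\theta_\sigma}(a^2-a'^2).$$
By Wirtinger's inequality this is nonpositive when $a$ has mean zero. For $a=\sum t_i$ it equals $2\sum\tan(\alpha_i/2)>0$.

For the last claim, the link variables generate $A_\sigma$. Rule (1), applied to simplices $\rho\supsetneq\sigma$, reduces every monomial in these variables to square-free ones. The same rule holds in the polytope algebra, because the vector $z$ in its proof lies in $\sigma^\perp$ and so defines a linear relation. The two functionals agree on square-free monomials, hence everywhere. Poincaré duality then identifies the algebras. ∎

Suppose $\mathcal T$ is the weighted Delaunay triangulation of a simple $\mathcal P_h$. Then $-h$ induces the support function of $F_v$ in $A_v$, so $I_v((-h)^m)=m!\operatorname{vol}F_v$. Therefore $\mathcal V(h)$ is the covolume of $\mathcal P_h$.

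### 4.2. Admissible Heights

**Definition 4.3.** A function $h\in R^1$ is *admissible* if it is positive at every vertex and if, for every nonempty non-maximal simplex $\sigma$, there are numbers $c_w>0$ with
$$-h=\sum_{w\in\operatorname{lk}\sigma}c_wx_w\quad\text{in }A_\sigma .$$

The heights of a simple $\Gamma$-convex polyhedron with triangulation $\mathcal T$ are admissible. One takes for $c_w$ the support numbers of the face dual to $\sigma$, measured from an interior point of that face.

At a wall, admissibility says that $-h$ has positive bend. So if $M$ is smooth, $-h$ induces on each link the support function of a simple polytope with that normal fan.

**Proposition 4.4.** *After finitely many stellar subdivisions of edges, $\mathcal T$ carries an admissible height.*

*Proof.* **Step 1.** Let $\Sigma$ be a finite complex of hyperbolic ($\varepsilon=-1$) or spherical ($\varepsilon=1$) simplices. View it as the set $\langle z,z\rangle=\varepsilon$ in its cone. We construct a continuous homogeneous function $\phi$ that is convex and piecewise linear on each simplicial cone. It will satisfy $\phi>\varepsilon$ on $\Sigma$, $\phi<0$ on $\Sigma$ if $\varepsilon=-1$, and the following condition.

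> (S) If $z$ is interior to a simplex $\sigma$, there are $y\in\operatorname{span}\sigma$ and $c>0$ such that $\phi\ge\langle y,\cdot\rangle+c|\pi_\sigma(\cdot)|$ near $z$, with equality at $z$.

By induction on dimension, each nonempty link carries such a function $\phi_\sigma$. Put $\phi_\sigma=0$ if the link is empty.

For $p$ interior to $\sigma$, choose a compact neighbourhood $D_p$ in the open star of $\sigma$, and define on it
$$b_p=t\langle p,\cdot\rangle+\eta\,\phi_\sigma\circ\pi_\sigma .$$
Since $\langle p,\cdot\rangle<\varepsilon$ on $\partial D_p$, we can take $t$ close to $1$ and $\eta>0$ small so that $b_p(p)>\varepsilon$ and $b_p<\varepsilon$ on $\partial D_p$. In the hyperbolic case we also arrange $b_p<0$.

The function $b_p$ satisfies (S). At points of $\sigma$ this follows from $\phi_\sigma\ge|\cdot|$. At points of a larger simplex it follows from (S) for $\phi_\sigma$.

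Finitely many of the sets $\{b_p>\varepsilon\}$ cover $\Sigma$. Let $\phi$ be the maximum of the corresponding functions, each taken where it is defined. No $b_p$ attains this maximum near $\partial D_p$. Hence $\phi$ is continuous and has all the required properties.

**Step 2.** Apply Step 1 to $\mathcal T$. On an $m$-simplex $\tau$, the function $\phi$ is a maximum of finitely many linear functions. Let $\lambda$ be a difference of two of them. Subdivide, at the zero of $\lambda$, each current edge in $\tau$ whose endpoints have strictly opposite signs. This creates no new edge of that kind. After doing so for all $\tau$ and $\lambda$, we have a triangulation $\mathcal T'$ on whose cones $\phi$ is linear.

At each subdivision, minus the hat function of the new vertex has positive bend at the new walls interior to old simplices. Add these functions with rapidly decreasing positive coefficients. The sum $\psi$ is strictly convex with respect to $\mathcal T'$ on each cone of $\mathcal T$.

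**Step 3.** We show that $h=-(\phi+\epsilon\psi)$ is admissible for small $\epsilon>0$. It is positive at the vertices. Let $\rho\in\mathcal T'$ be nonempty and non-maximal, and let $\sigma$ be the smallest simplex of $\mathcal T$ containing it.

Apply (S) at an interior point of $\rho$. Then $\phi-\langle y,\cdot\rangle$ vanishes on $\rho$ and is nonnegative at the vertices of $\operatorname{lk}\rho$. It is positive at those that lie outside $\sigma$.

By strict convexity, there is $y'\in\operatorname{span}\sigma$ such that $\psi-\langle y',\cdot\rangle$ vanishes on $\rho$ and is positive at the other vertices lying in $\sigma$. For small $\epsilon$, the function $-h-\langle y+\epsilon y',\cdot\rangle$ therefore vanishes on $\rho$ and is positive on $\operatorname{lk}\rho$.

A wall containing $\rho$ is either interior to a simplex of $\mathcal T$ or has $y+\epsilon y'$ in its span. In both cases $\langle y+\epsilon y',\cdot\rangle$ has zero bend there. So this function vanishes in $A_\rho$, which proves admissibility. ∎

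**Proposition 4.5.** *Let $\sigma\ne\emptyset$, $n=N-|\sigma|$ and $0\le2i\le n$. Let $s_0,\dots,s_{n-2i}$ be negatives of admissible heights. Assume that $M$ is smooth, or that $i\le1$ and all cone angles are at most $2\pi$. If $0\ne a\in A_\sigma^i$ and $a\,s_0\cdots s_{n-2i}=0$, then*
$$(-1)^iI_\sigma(a^2s_1\cdots s_{n-2i})>0 .$$

*Proof.* The smooth case is Theorem 2.1. The case $i=0$ follows by induction on $n$, on writing $s_1=\sum c_wx_w$ with $c_w>0$.

Let $i=1$ and $q(a,b)=I_\sigma(ab\,s_1\cdots s_{n-2})$. Since $q(s_0,s_0)>0$, it suffices to show that $q$ is nondegenerate on $A^1_\sigma$ with exactly one positive eigenvalue. For $n=2$ this is Poincaré duality and Proposition 4.2.

For $n\ge3$, write $s_1=\sum c_wx_w$ and $q_w(a,b)=I_{\sigma\cup w}(ab\,s_2\cdots s_{n-2})$. Then $q=\sum c_wq_w$. Put $p_w=q_w(s_1,s_1)>0$. By induction,
$$q(a,x_w)^2=q_w(a,s_1)^2\ge p_w\,q_w(a,a).$$

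On coefficient vectors indexed by the link vertices, define $(Ta)_w=(c_w/p_w)\,q(a,x_w)$. This operator represents $q$ in the inner product with weights $p_w/c_w$. Its off-diagonal entries are nonnegative, and they are positive along the edges of the connected link. Since $Tc=c$, the Perron–Frobenius theorem shows that $1$ is its largest eigenvalue and is simple. The displayed inequality gives $\|Ta\|^2\ge(Ta,a)$, so no eigenvalue lies in $(0,1)$. Thus $q$ has exactly one positive eigenvalue.

If $a$ is in the kernel of $q$, then $q_w(a,s_1)=0$ for every $w$, and so $q_w(a,a)\le0$. Since $\sum c_wq_w(a,a)=0$, induction gives $a=0$ in every $A_{\sigma\cup w}$. By Proposition 4.2, $a=0$ in $A_\sigma$. ∎

### 4.3. The Main Theorem

Fix an admissible height $h$ and put $s=-h$. For $j\ge1$, let $C^j_i$ be the space of families $a_\sigma\in A^i_\sigma$, indexed by ordered simplices with $j$ vertices and alternating in the order. Define
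$$(\delta a)_\sigma=\sum_{w\in\operatorname{lk}\sigma}h(w)\,x_w\,a_{w\sigma},\qquad \mu(a)=\sum_v h(v)\,x_v\,a_v .$$
Here $\delta:C^j_i\to C^{j-1}_{i+1}$ for $j\ge2$, and $\mu:C^1_{k-1}\to A^k$. The map $\mu$ is onto. Antisymmetry gives $\delta^2=0$ and $\mu\delta=0$.

**Theorem 4.6.** *Let $1\le k\le N/2$. Assume that $M$ is smooth, or that $k\le2$ and all cone angles are at most $2\pi$. Let $h,h_1,\dots,h_{N-2k}$ be admissible, and put*
$$Q(a,b)=(ab\,h_1\cdots h_{N-2k})(\partial)\,\mathcal V .$$

1. *$Q$ is nondegenerate on $A^k$. Equivalently, multiplication by $h_1\cdots h_{N-2k}$ is an isomorphism $A^k\to A^{N-k}$.*
2. *If $k=1$, then $Q$ is positive definite. If $k\ge2$, then $(-1)^{k-1}Q$ is positive definite on $\{a\in A^k:\ a\,h\,h_1\cdots h_{N-2k}=0\}$.*
3. *The kernel of $\mu:C^1_{k-1}\to A^k$ is $\delta C^2_{k-2}$.*

*Proof.* Put $\Omega=\prod_j(-h_j)$, so that $Q(a,b)=-I(ab\,\Omega)$.

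**Step 1: a Laplacian formula.** With $p_v=h(v)x_v$, Lagrange's identity reads
$$\Big(\sum p_va_v\Big)\Big(\sum p_vb_v\Big)=h\sum_v p_va_vb_v-\sum_{\{v,w\}}p_vp_w(a_v-a_w)(b_v-b_w).$$
Hence, for $a,b\in C^1_{k-1}$,
$$Q(\mu a,\mu b)=q(a,b)+\sum_{\text{edges }vw}h(v)h(w)\,I_{vw}\big((a_v-a_w)(b_v-b_w)\,\Omega\big), \tag{3}$$
where
$$q(a,b)=\sum_v h(v)\,I_v(a_vb_v\,s\,\Omega).$$

**Step 2: choice of representatives.** Let
$$P=\{a\in C^1_{k-1}:\ a_v\,s^2\,\Omega=0\text{ in }A_v\text{ for all }v\}.$$
This is the $q$-orthogonal complement of $hC^1_{k-2}$. By Proposition 4.5, $(-1)^{k-1}q$ is positive definite on $P$. Therefore $C^1_{k-1}=P\oplus hC^1_{k-2}$.

Let $U\subset P$ consist of the elements that are $q$-orthogonal to $\delta C^2_{k-2}$. Since $q$ is definite on $P$, the space $P$ is the sum of $U$ and the projection of $\delta C^2_{k-2}$ to $P$. Thus
$$C^1_{k-1}=U+hC^1_{k-2}+\delta C^2_{k-2}. \tag{4}$$
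Moreover,
$$q(a,\delta b)=\sum_{\text{edges }vw}h(v)h(w)\,I_{vw}\big((a_v-a_w)\,b_{wv}\,s\,\Omega\big).$$
So every $a\in U$ satisfies
$$(a_v-a_w)\,s\,\Omega=0\quad\text{in }A_{vw}. \tag{5}$$
For $k=1$ we have $U=C^1_0$, and (5) holds for reasons of degree.

**Step 3: signs.** Let $0\ne a\in U$ and take $b=a$ in (3). The first term has strict sign $(-1)^{k-1}$. By (5) and Proposition 4.5, each edge term has the same sign or vanishes. Hence
$$(-1)^{k-1}Q(\mu a,\mu a)>0 .$$
If instead $b\in hC^1_{k-2}$, every term of (3) vanishes, by (5) and the definition of $P$.

**Step 4: induction.** Put $E^k=C^1_{k-1}/\delta C^2_{k-2}$ and $E^0=0$. We prove by induction on $k$, for all admissible $h_j$, that the pullback of $Q$ to $E^k$ is nondegenerate.

By (4) and Step 3, $E^k$ is the sum of the orthogonal subspaces $U$ and $hE^{k-1}$, and the form is definite on $U$. On $hE^{k-1}$ it is the form of degree $k-1$ for the heights $h,h,h_1,\dots,h_{N-2k}$. That form is nondegenerate by induction, which proves the claim.

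It follows that $\mu:E^k\to A^k$ is injective, giving parts 1 and 3. For $k=1$ we have $A^1=\mu(U)$. For $k\ge2$, the space in part 2 is the orthogonal complement of $hA^{k-1}$, which is $\mu(U)$. Step 3 now gives part 2. ∎

For $k=1$, formula (3) is a weighted Laplacian plus a positive diagonal, as in [2]. We next compute the rank of $Q$, using an identity of Akizuki–Nakano type.

**Theorem 4.7.** *Let $M$ be smooth and let $\mathcal T$ carry an admissible height. For $1\le k\le N/2$,*
$$d_k:=\dim A^k=\sum_{j=1}^k(-1)^{k-j}\binom{N-j}{k-j}f_{j-1}.$$
*With $d_0=0$, the signature of $Q$ on $A^k$ is $\sum_{i=1}^k(-1)^{i-1}(d_i-d_{i-1})$.*

*Proof.* Work on $C=\bigoplus C^j_i$, with $\delta=0$ on $C^1$. Let $d$ be the simplicial coboundary, formed with the quotient maps $A_\sigma\to A_{\sigma\cup w}$. Let $L$ be multiplication by $s$. The maps $d$ and $\delta$ are adjoint for the pairing
$$(a,b)=\sum_\sigma\Big(\prod_{v\in\sigma}h(v)\Big)I_\sigma(a_\sigma b_\sigma),$$
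in which each simplex is counted once.

Let $|\sigma|\ge2$. In $((d\delta+\delta d)a)_\sigma$, the terms involving simplices other than $\sigma$ cancel or vanish in $A_\sigma$. What remains is $\sum_wh(w)x_w\,a_\sigma$. Hence
$$d\delta+\delta d=-L\quad\text{on }C^j,\ j\ge2. \tag{6}$$

By Theorem 2.1, $L$ extends to an $\mathfrak{sl}_2$-triple with $[L,\Lambda]=H$, where $H=2i-N+j$ on $C^j_i$. Let $W=e^Le^{-\Lambda}e^L$. For a lowest weight vector $u$ of weight $-t$,
$$W\frac{L^ru}{r!}=(-1)^r\frac{L^{t-r}u}{(t-r)!}.$$
Theorem 2.1 therefore makes $(-1)^i(a,Wb)$ a positive definite inner product on $C^j_i$.

Both $d$ and $\delta$ commute with $L$ and raise $H$ by one. Each is thus a highest weight vector of weight one in $\operatorname{End}C$. Their adjoints for the inner product are
$$d^*=W^{-1}\delta W=[\Lambda,\delta],\qquad \delta^*=-W^{-1}dW=-[\Lambda,d].$$
Taking the commutator of (6) with $\Lambda$ gives
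$$\delta\delta^*+\delta^*\delta=dd^*+d^*d-H\quad\text{on }C^j,\ j\ge2 .$$

On $C^j_{k-j}$ we have $-H=N-2k+j>0$. So $\delta$ has no homology there for $j\ge2$. Together with Theorem 4.6, this shows that
$$0\to C^k_0\to\cdots\to C^2_{k-2}\to C^1_{k-1}\to A^k\to0$$
is exact. By the Hilbert series in Section 2.3, $d_k$ is the coefficient of $t^k$ in
$$\sum_{\sigma\ne\emptyset}(-1)^{|\sigma|-1}\sum_{\tau\supset\sigma}t^{|\tau|}(1-t)^{N-|\tau|}=\sum_{\tau\ne\emptyset}t^{|\tau|}(1-t)^{N-|\tau|}.$$
This is the stated formula. The signature follows from the orthogonal decomposition in Step 4 above. ∎

### 4.4. Rigidity of Cone-Manifolds

By Proposition 4.1, the formula
$$a=\sum_{\text{edges }e}\sinh l_e\;\dot l_e\;x_e \tag{7}$$
identifies first-order variations $\dot l$ of the edge lengths with $R^2$.

**Proposition 4.8.** *For every hinge $\sigma$, the variation of the cone angle is $\dot\theta_\sigma=[\sigma]I_\sigma(a)$.*

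*Proof.* On each cone the Lorentzian quadratic form is $-\sum_{v,w}\cosh l_{vw}\,x_vx_w$, and its variation is $-2a$. The dihedral angle at $\sigma$ is measured by the Schur complement of $G_\sigma$. The variation of that complement is the restriction of $-2a$ to $\sigma^\perp$.

Write these restrictions of $a$ as $\sum_i(p_it_i^2+2q_it_it_{i+1})$. By (1), this expression equals $a$ in $A_\sigma$. Differentiating $\cos\alpha=g_{12}/\sqrt{g_{11}g_{22}}$ gives
$$\dot\alpha_i=\frac{2q_i}{\sin\alpha_i}-(p_i+p_{i+1})\cot\alpha_i .$$
Now sum over $i$ and use (2). ∎

A *displacement* $X_v$ of a vertex $v$ is a choice of tangent vector at $v$ in each $m$-simplex containing $v$. The choices must agree when two simplices are laid side by side along a wall containing $v$. At a smooth point this is an ordinary tangent vector. At a singular point it must be tangent to every incident hinge with angle less than $2\pi$.

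Let $e_{vw}$ be the unit vector at $v$ pointing to $w$. A variation is *trivial* if, for some displacements,
$$\dot l_{vw}=-\langle X_v,e_{vw}\rangle-\langle X_w,e_{wv}\rangle. \tag{8}$$

**Theorem 4.9.** *Let $m\ge3$ and let all cone angles be at most $2\pi$. A variation $\dot l$ satisfies $\dot\theta_\sigma=0$ at every hinge if and only if it is trivial.*

*Proof.* The hinges index a basis of $R^{N-2}$. By Proposition 4.8, all $\dot\theta_\sigma$ vanish exactly when $a=0$ in $A$.

By Proposition 4.2, an element $\lambda_v\in R^1$ vanishes in $A_v$ exactly when its restriction to $v^\perp$ is $-\langle X_v,\cdot\rangle$ for a displacement $X_v$. Since $\pi_vw=\sinh l_{vw}\,e_{vw}$, rule (1) shows that (8) is equivalent to
$$a=\sum_vx_v\lambda_v\ \text{ in }R,\qquad \lambda_v=0\ \text{ in }A_v. \tag{9}$$
In particular, trivial variations preserve the cone angles.

For the converse, suppose first that $\mathcal T$ has an admissible height $h$. Write $a=\sum h(v)x_va_v$ with $a_v\in R^1$. As $N\ge4$, part 3 of Theorem 4.6 applies with $k=2$. It gives numbers $b_{wv}=-b_{vw}$ such that
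$$\lambda_v=h(v)\Big(a_v-\sum_w h(w)\,b_{wv}\,x_w\Big)$$
vanishes in $A_v$. The terms containing $b$ cancel in $\sum x_v\lambda_v$, which proves (9).

By Proposition 4.4, it remains to descend through one subdivision of an edge $uv$ at a point $w$. Extend $\dot l$ by keeping $w$ on the varying edge. The new hinges either inherit an old cone angle or keep the angle $2\pi$. So the extended variation fixes all cone angles, and by induction it is trivial.

Its displacements at the old vertices are also displacements for $\mathcal T$. In $\dot l_{uv}=\dot l_{uw}+\dot l_{wv}$ the two terms containing $X_w$ cancel, because $e_{wu}=-e_{wv}$ within an old simplex. Hence (8) holds on $\mathcal T$. ∎

### 4.5. The Variational Principle in Dimension Three

Let $m=3$. The Regge action is
$$S(l)=\sum_e(2\pi-\theta_e)\,l_e-2\operatorname{vol}(M,l).$$
Schläfli's formula gives $dS=\sum(2\pi-\theta_e)\,dl_e$, so its critical points are the smooth hyperbolic metrics. Since $[e]=\sinh l_e$, Proposition 4.8 gives
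$$\operatorname{Hess}S(\dot l,\dot l)=-\sum_e\dot\theta_e\,\dot l_e=-I(a^2)=Q(a,a). \tag{10}$$

Given an admissible height $h$, put
$$\beta_{vw}=\frac{\cosh l_{vw}-h(w)/h(v)}{\sinh l_{vw}}.$$
We call the variations $\dot l_{vw}=u_v\beta_{vw}+u_w\beta_{wv}$, with $u\in\mathbb R^{f_0}$, *conformal*. In the smooth case, $\beta_{vw}$ is the hyperbolic tangent of the signed distance from $v$ to the power bisector. These are the quantities in the Hessian formula of [1].

**Theorem 4.10.** *Let $m=3$ and let all cone angles be at most $2\pi$.*

1. *$\operatorname{Hess}S$ has exactly $f_0$ positive eigenvalues, and its kernel consists of the trivial variations.*
2. *If $M$ is smooth, the numbers of positive, negative and zero eigenvalues are $f_0$, $f_1-4f_0$ and $3f_0$.*
3. *If $h$ is admissible, $\operatorname{Hess}S$ is positive definite on conformal variations. It is negative on every nontrivial variation with $\sum_w\beta_{vw}\dot\theta_{vw}=0$ for all $v$.*

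*Proof.* The statement about the kernel is Theorem 4.9.

Suppose that $h$ is admissible. By (1),
$$hx_v=-h(v)\sum_w\sinh l_{vw}\,\beta_{vw}\,x_vx_w .$$
So the conformal variations form $hR^1$, and the condition on $\dot\theta$ in part 3 describes their orthogonal complement. Theorem 4.6 with $k=1$ shows that $Q(hb,hb)>0$ for every nonzero $b\in R^1$. With $k=2$ it shows that $Q$ is negative definite on the orthogonal complement of $hA^1$ in $A^2$. This proves part 3, and part 1 for such triangulations.

By Proposition 4.4, part 1 follows in general if one edge subdivision raises the number of positive eigenvalues by exactly one. Subdivide $e=uv$ at $w$, and let $z_1,\dots,z_r$ be the link of $e$. The new space of variations is $U_1\oplus U_2$, where

- $U_1$ comes from varying the old metric and the position of $w$ on $e$;
- $U_2$ varies only the edges $wz_i$.

Along $U_1$ we have $\theta_{wz_i}=2\pi$ and $\theta_{uw}=\theta_{wv}=\theta_e$. By (10), $U_1$ is orthogonal to $U_2$. The form on $U_1$ is the pullback of the old Hessian under a surjection.

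An element of $U_2$ is $a=x_w\alpha$, where $\alpha$ is a combination of the $x_i:=x_{z_i}$. We claim that all cubic monomials in the $x_i$ vanish in $A_w$. Put $g_{ij}=\langle\pi_ez_i,\pi_ez_j\rangle$. The functions $\langle y,\cdot\rangle$ with $y\in\operatorname{span}e$ have zero bend at the walls containing $w$. Hence $x_iy_{z_i}=0$ becomes
$$x_i\,(g_{i,i-1}x_{i-1}+g_{ii}x_i+g_{i,i+1}x_{i+1})=0\quad\text{in }A_w .$$
Products of three distinct $x_i$, and of two non-adjacent ones, vanish in $A_w$. Multiply relation $i$ by $x_{i+1}$ and relation $i+1$ by $x_i$. The $2\times2$ Gram matrix is invertible, so $x_i^2x_{i+1}=x_ix_{i+1}^2=0$. Then $x_i^3=0$ as well, proving the claim.

The relation $x_wy_w=0$ now gives
$$Q(a,a)=\cosh l_{wu}\,I_{wu}(\al^2)+\cosh l_{wv}\,I_{wv}(\alpha^2)=(\coth l_{wu}+\coth l_{wv})\,[e]\,I_e(\alpha^2).$$
By Proposition 4.2, this form has exactly one positive eigenvalue. Part 1 follows.

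Finally, let $M$ be smooth. The displacements form a space of dimension $3f_0$. If one of them fixes all lengths, it is induced by a Killing field on each tetrahedron, and these fields agree across walls. A closed hyperbolic manifold has no nonzero Killing field. So the kernel has dimension $3f_0$, which proves part 2. ∎

## 5. An Example

Take the boundary of a 4-simplex with all edge lengths equal to $l$, and put $c=\cosh l$. Three regular tetrahedra meet at each edge, so all cone angles are less than $2\pi$. Here $f_0=5$ and $f_1=10$.

Rescale $I$ so that $I(x_1x_2x_3x_4)=1$. Rule (1) gives
$$I(x_1^2x_2x_3)=-\frac{2c}{1+2c},\qquad I(x_1^2x_2^2)=\frac{6c^2}{(1+c)(1+2c)}.$$
The edge space splits into representations of the symmetric group of dimensions $1$, $4$ and $5$. Up to a common positive factor, the eigenvalues of $\operatorname{Hess}S$ are as follows.

| Multiplicity | Eigenvalue |
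|---|---|
| 1 | $3(c-1)$ |
| 4 | $2(4c+1)$ |
| 5 | $-(3c+1)(4c+1)$ |

Exactly five are positive for every $l>0$, as Theorem 4.10 requires.

## 6. Conclusion

The Laplacian structure that makes variational problems for the heights convex is the first case of formula (3). In higher degrees, the same formula yields the Hodge–Riemann relations for Fuchsian covolumes. In degree two it controls the hyperbolic metric itself, even when the metric has cone angles smaller than $2\pi$.

We have not settled the following questions.

- Do the relations extend to smooth Fuchsian convex bodies, and to non-simple polyhedra through intersection cohomology?
- For which cone-manifolds do they hold in degrees $k\ge3$? The missing ingredient is Proposition 4.5 for $i\ge2$.
- Theorem 4.10 is infinitesimal. Can minimizing $S$ in conformal directions and maximizing it transversally be made into a globally convergent method for computing the metric that the algorithm of [1] would need in dimension three?
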